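\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb N}
\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{Algorithmic statistics: short proofs for normal objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Kolmogorov's approach to statistics, a model for a string $x$ is a finite
set containing $x$, judged by its complexity and its size. A model is strong
if a short total program produces it from $x$. The string $x$ is normal if
its strong models are almost as good as arbitrary ones. Milovanov~\cite{mil}
proved that a strong minimal sufficient statistic for a normal string is
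itself normal.

We give a short proof of this theorem that uses only counting and an extremal
choice. It does not need minimality, and it gives a better bound: if $x$ is
an $(\eps,\eps)$-normal string of length $n\ge\eps$, then every $\eps$-strong
$\eps$-sufficient statistic for $x$ is normal with accuracy
$O(\sqrt{n(\eps+\log n)})$ (Theorem~\ref{heredity}).

We also give direct proofs of the other two theorems of~\cite{mil}. Every
admissible profile is approximated by that of a normal string; our accuracy
is $O(\sqrt n)$ in general and $O(\log n)$ for profiles of logarithmic
complexity. And there are normal strings for which no universal model coming
from a simple enumeration is a strong minimal sufficient statistic.
\end{abstract}

\section{Introduction}

We begin with the definitions; the books~\cite{lv,suv} and the
survey~\cite{vs} give more background. The results and their relation to
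earlier work are described in Section~\ref{strong}. Strings are binary,
$l(x)$ is the length of $x$, and $\Lambda$ is the empty string. Logarithms
have base $2$. The parameters $\eps,\delta$ are natural numbers, and $n\ge2$.

\subsection{Algorithmic information theory}

Fix a universal decompressor, that is, a partial computable function $U(p,z)$
such that every partial computable function of two strings has the form
$(p,z)\mapsto U(wp,z)$ for some $w$. We write $p(z)$ for $U(p,z)$. The
\emph{complexity} $C(x)$ is the least length of a program $p$ with
$p(\Lambda)=x$. Fix also a computable bijection $A\mapsto[A]$ between finite
sets of strings and strings, and put $C(A)=C([A])$. The constants in
$O(\cdot)$ depend only on these choices.

We need only the following elementary facts. An $n$-bit string has complexity
at most $n+O(1)$. There are fewer than $2^{m+1}$ strings of complexity at
most $m$, and they can be enumerated given $m$. A fixed number of
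descriptions of length $O(n)$ can be joined at the cost of $O(\log n)$ extra
bits.

\subsection{Algorithmic statistics: models and profiles}

A \emph{model}, or \emph{statistic}, for $x$ is a finite set $A\ni x$. It is
\emph{$\eps$-sufficient} if
\[
C(A)+\log|A|\le C(x)+\eps .
\]
A \emph{minimal sufficient statistic} (MSS) is a sufficient statistic of
almost the least possible complexity. In the exact definition of~\cite{mil},
a $(\delta,\eps,D)$-MSS is an $\eps$-sufficient statistic $A$ such that all
models $B$ for $x$ with $C(B)<C(A)-\delta$ satisfy
$C(B)+\log|B|\ge C(x)+\eps+D\log C(x)$.

\begin{definition}
The \emph{profile} of $x$ is
\[
P_x=\{(a,b)\in\N^2 : \text{some }A\ni x\text{ has }C(A)\le a
\text{ and }|A|\le2^b\}.
\]
An upward closed set $P\subseteq\N^2$ is \emph{$(n,k)$-admissible} if it
contains $(0,n)$ and $(k,0)$, all its points satisfy $a+b\ge k$, and
$(a,b+c)\in P$ implies $(a+c,b)\in P$.
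\end{definition}

Putting $t_i=\min\{b:(i,b)\in P\}$, we identify the $(n,k)$-admissible sets
with the sequences
\[
n\ge t_0>t_1>\dots>t_k=0 .
\]
We call this sequence the \emph{boundary} of $P$ and denote its complexity by
$C(P)$. Note that $C(P)=O(n)$ and that $i+t_i$ is non-increasing. Two subsets
of $\N^2$ are \emph{$r$-close} if every point of either one is within
distance $r$ of the other. Vereshchagin and Vit\'anyi~\cite{vv} showed that
every admissible $P$ is $(C(P)+O(\log n))$-close to a profile.

\subsection{Universal models}

Let $L_m$ be the set of strings of complexity at most $m$, and let an
algorithm $q$ enumerate $L_m$ without repetitions. Write $\Omega_m=|L_m|$ as
a sum of decreasing powers of two, and cut the enumeration into consecutive
blocks of these sizes. The block of size $2^l$, if there is one, is denoted
by $S^q_{m,l}$. These sets go back to G\'acs, Tromp and Vit\'anyi~\cite{gtv}.
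They are called \emph{universal} because, for simple $q$, every model can be
replaced by one of them with almost no increase in $C(A)$ or in
$C(A)+\log|A|$~\cite{vv}. We will use only their definition, and only in
Section~\ref{without}.

\subsection{Total conditional complexity and normal strings}
\label{strong}

A program $p$ is \emph{total} if $p(z)$ is defined for all $z$. The
\emph{total conditional complexity} $CT(y\cnd x)$ is the least length of a
total program $p$ with $p(x)=y$. Vereshchagin~\cite{nkv} used it to single
out the models that can actually be obtained from the data.

\begin{definition}
A model $A$ for $x$ is \emph{$\eps$-strong} if $CT([A]\cnd x)\le\eps$. The
string $x$ is \emph{$(\eps,\delta)$-normal} if for every $(a,b)\in P_x$ it
has an $\eps$-strong model $A$ with $C(A)\le a+\delta$ and
$\log|A|\le b+\delta$. We shorten ``$(\eps,\eps)$-normal'' to
``$\eps$-normal''.
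\end{definition}

For a total program $p$, a finite set $X$ and $s\in\N$, consider the set of
frequent values
\[
p_s(X)=\{v : p(z)=v\text{ for at least }2^s\text{ strings }z\in X\}.
\]
It can be computed from $p$, $s$ and $X$, and
\begin{equation}\label{frequent}
|p_s(X)|\le2^{-s}|X| .
\end{equation}
This is the usual way to carry a model through a total map; see
\cite[Remark~2]{vs}.

Milovanov~\cite{mil} proved three theorems on normal strings, which are also
presented in \cite[Section~7]{vs}. We prove all three, with the same or
better bounds, using nothing beyond the elementary facts above.

Our main concern is the heredity theorem \cite[Theorem~17]{mil}: the code of
a strong MSS for a normal string is normal. It answered a question
of~\cite{nkv}, and it has the longest proof of the three. That proof uses the
universality of the sets $S^q_{m,l}$, their equivalence to the numbers
$\Omega_i$, the fact that an MSS $A$ determines $\Omega_{C(A)}$, symmetry of
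information, and the relation between $P_x$ and $P_{[A]}$ from~\cite{nkv}. It
passes to partitions twice, and it alternates $O(\sqrt n)$ times between
strong and universal models.

The proof in Section~\ref{hereditary} dispenses with these steps. It keeps
two of Milovanov's ideas: a model for $[A]$ is formed from the sets that have
a large intersection with a model for $x$, and a gain in complexity is
balanced against a loss in $C(\cdot)+\log|\cdot|$, which produces the square
root. The new point is that a small intersection is itself useful. It gives
many models for $[A]$, and hence a simpler one by a counting lemma of
Vereshchagin and Vit\'anyi, whose one-paragraph proof we include. At a
suitable extremal point of $P_{[A]}$ no such improvement is possible.

The existence of normal strings with a given admissible profile
\cite[Theorem~10]{mil} was deduced from the theorem of Vereshchagin and
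Vit\'anyi on restricted families of models~\cite{rdf}, whose accuracy is
$C(P)+O(\sqrt{n\log n})$. The recent paper~\cite{ban} obtains its realization
results in the same way. Section~\ref{profile} replaces that theorem by a
greedy construction with better accuracy. The same construction gives a
normal string that has no strong MSS of the form $S^q_{m,l}$ with simple $q$
\cite[Theorem~13]{mil}. We verify this in Section~\ref{without} without the
two theorems of~\cite{nkv} on which the original argument relies.
Section~\ref{hereditary} is independent of Sections~\ref{profile}
and~\ref{without}.

\section{Normal strings with a prescribed profile}
\label{profile}

The goal of this section is the following form of \cite[Theorem~10]{mil}.

\begin{theorem}\label{realization}
Let $P$ be $(n,k)$-admissible, and put $\gamma=\min\{C(P),\sqrt n\}+\log n$.
There is an $(O(\log n),O(\gamma))$-normal string $x$ of length $n$ such that
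$C(x)=k+O(\log n)$ and $P_x$ is $O(\gamma)$-close to $P$.
\end{theorem}

As in~\cite{vv}, the string must avoid all models that lie too far below $P$.
We choose it block by block, by the method of conditional expectations. Each
choice uses an approximation to the forbidden set, given by the leading bits
of one number. This device is familiar from Chaitin's $\Omega$; compare
Bauwens's remark after \cite[Proposition~5]{vs}.

\begin{lemma}\label{greedy}
Let $P$ be $(n,k)$-admissible with boundary $(t_i)$, and let
$c=\lceil\log(n+1)\rceil+2$. There is a string $x$ of length $n$ such that:

1) if $(a,b)\in P_x$, then $(a,b+c)\in P$;

2) for every $i\le k$, the prefix of $x$ of length $n-t_i$ has complexity at
most $i+C(P)+O(\log n)$.
\end{lemma}

\begin{proof}
Call a pair $(j,A)$ \emph{bad} if $j\le k$, $C(A)\le j$ and
$|A|\le2^{t_j-c}$, and give it weight $2^{-j}$. The bad pairs can be
enumerated given $n$ and $P$, and their total weight $\omega$ is less than
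$2(k+1)$. Let $B$ be the union of their sets. Since $t_j\le n-j$, we have
$|B|\le\omega2^{n-c}$.

For $i\le k$, take the shortest initial part of the enumeration whose weight
is at least $2^{-i}\lfloor2^i\omega\rfloor$, and let $B_i\subseteq B$ be the
union of its sets. The remaining pairs have total weight less than $2^{-i}$.
So each remaining pair $(j,A)$ has $j>i$, and hence
$|A|\le2^{t_j-c}\le2^{-j}2^{i+t_i-c}$. Summing over these pairs, we get
\begin{equation}\label{tail}
|B\setminus B_i|\le2^{t_i-c}.
\end{equation}

Let $\mu(X,u)$ be the fraction of the $n$-bit extensions of $u$ that belong
to $X$. Put $u_{-1}=\Lambda$. For $i=0,\dots,k$, among the extensions of
$u_{i-1}$ of length $n-t_i$, let $u_i$ be the first one that minimizes
$\mu(B_i,\cdot)$. By~\eqref{tail}, and because a minimum does not exceed an
average,
\[
\mu(B,u_i)\le\mu(B_i,u_i)+2^{-c}\le\mu(B_i,u_{i-1})+2^{-c}
\le\mu(B,u_{i-1})+2^{-c}.
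\]
The string $x=u_k$ has length $n$, and $\mu(B,x)\le(\omega+k+1)2^{-c}<1$.
Thus $x\notin B$, which gives item~1.

The number $\lfloor2^i\omega\rfloor$ has at most $i+O(\log n)$ bits. Together
with $i$, it determines $\lfloor2^j\omega\rfloor$ for all $j\le i$. Given
also $n$ and $P$, we can compute $B_0,\dots,B_i$ and then $u_i$. This gives
item~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{realization}]
As in~\cite{mil}, the strong models will be \emph{cylinders}, that is, sets
of all $n$-bit strings with a given prefix. A cylinder is $O(\log n)$-strong
for each of its elements. Say that $x$ \emph{realizes $P$ with error $r$} if
\begin{itemize}
\item $(a,b)\in P_x$ implies $(a+r,b+r)\in P$, and
\item for every $(a,b)\in P$, some cylinder containing $x$ has complexity at
most $a+r$ and size at most $2^{b+r}$.
\end{itemize}
In this case $P_x$ is $O(r)$-close to $P$, and $x$ is
$(O(\log n),2r)$-normal.

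The string of Lemma~\ref{greedy} realizes $P$ with error $C(P)+O(\log n)$.
Item~1 for the model $\{x\}$ and item~2 for $i=k$ give
\begin{equation}\label{cx}
k-O(\log n)\le C(x)\le k+C(P)+O(\log n).
\end{equation}
This proves the theorem when $C(P)=O(\log n)$. For general $P$ we first round
the boundary and afterwards adjust the last $O(\gamma)$ bits of $x$. The
details are in the Appendix.
\end{proof}

\section{Normal strings without strong universal MSS}
\label{without}

Next we prove \cite[Theorem~13]{mil}, with an explicit constant in item~3.

\begin{theorem}\label{nouniversal}
For every sufficiently large $k$ there is an $O(\log k)$-normal string $x$
with $l(x)=4k$ and $C(x)=3k+O(\log k)$ that has the following properties.

1) $P_x$ is $O(\log k)$-close to
$P=\{(a,b): a+b\ge4k\}\cup\{(a,b): a\ge k,\ a+b\ge3k\}$.

2) $x$ has a strong MSS, namely an $O(\log k)$-strong model of complexity
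$k+O(\log k)$ and size $2^{2k}$.

3) If $S^q_{m,l}$ is an $\eps$-strong $\eps$-sufficient model for $x$ and
$C(S^q_{m,l})\le k+\delta$, then $\eps+\delta+C(q)>k/3$.
\end{theorem}

For item~3 we follow Milovanov in waiting until $q$ has printed a simple set
that meets $S^q_{m,l}$. Here that set comes directly from~\eqref{frequent}.

\begin{proof}
The set $P$ is $(4k,3k)$-admissible and $C(P)=O(\log k)$. Let $x$ be given by
Lemma~\ref{greedy}. Its normality, its complexity and item~1 were established
in the previous section. The lemma also shows that
\begin{equation}\label{gap}
B\ni x,\ C(B)<k\quad\Longrightarrow\quad C(B)+\log|B|\ge4k-O(\log k).
\end{equation}
Since $t_k=2k$, the cylinder of size $2^{2k}$ containing $x$ has complexity
at most $k+O(\log k)$. So it is $O(\log k)$-sufficient, and it is minimal
by~\eqref{gap}. This is item~2.

Let $S=S^q_{m,l}$ be as in item~3, and suppose that
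$\eps+\delta+C(q)\le k/3$. Take a total $p$ with $l(p)\le\eps$ and
$p(x)=[S]$. Let $F=\{z\in\{0,1\}^{4k}:p(z)=[S]\}$ and
$s=\lfloor\log|F|\rfloor$. We can describe $x$ by $k$, $S$, $p$ and its index
in $F$, so $s\ge2k-\eps-\delta-O(\log k)$.

From each nonempty set whose code lies in $p_s(\{0,1\}^{4k})$ take the first
element, and let $R$ be the set of these elements. Then $R$ meets $S$,
$C(R)\le\eps+O(\log k)$, and $|R|\le2^{4k-s}$. Hence every element of $R$ has
complexity at most
\[
2k+2\eps+\delta+O(\log k)<C(x)\le m,
\]
and so $q$ prints all of $R$.

Number the outputs of $q$ from $0$. Let $N_0$ be the position where $S$
begins, and let $N$ be the last position occupied by an element of $R$. By
the definition of $S$, the number $N_0$ is divisible by $2^{l+1}$ and
$\Omega_m<N_0+2^{l+1}$. Since $R$ meets $S$, we have $N_0\le N<\Omega_m$.
Thus $N_0=2^{l+1}\lfloor N/2^{l+1}\rfloor$, and $S$ can be computed from $R$,
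$q$ and $l$. Sufficiency gives $l=O(k)$, so
$C(S)\le\eps+C(q)+O(\log k)<k$. But
$C(S)+\log|S|\le3k+k/3+O(\log k)$, which contradicts~\eqref{gap}.
\end{proof}

\section{Heredity of normality}
\label{hereditary}

We now come to the main theorem.

\begin{theorem}\label{heredity}
Let $x$ be an $\eps$-normal string of length $n$, where $\eps\le n$, and let
$A$ be an $\eps$-strong $\eps$-sufficient statistic for $x$. Then $[A]$ is
$O\bigl(\sqrt{n(\eps+\log n)}\bigr)$-normal.
\end{theorem}

In \cite[Theorem~17]{mil} it is assumed in addition that $\eps\le\sqrt n/2$
and that $A$ is a $(\delta,\eps,D)$-MSS for a suitable constant $D$. The
conclusion there is that $[A]$ is $O((\eps+\delta+\log n)\sqrt n)$-normal.
Since $\eps+\log n\ge1$, Theorem~\ref{heredity} implies that statement for
every $D$.

The proof uses two lemmas. The first says that a string with many models has
a simpler one. It is due to Vereshchagin and Vit\'anyi~\cite{vv,rdf}, and the
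argument is a known one; see also \cite[Section~3]{vs}.

\begin{lemma}\label{many}
Suppose that a program of length $w$ enumerates a sequence of at most $2^i$
finite sets, possibly with repetitions, each of size at most $2^j$. If $y$
belongs to at least $2^h$ terms of the sequence, then $y$ has a model of size
at most $2^j$ and complexity at most $i-h+O(w+\log(i+j+2))$.
\end{lemma}

\begin{proof}
Put $g=\lceil2^{h-1}\rceil$ and read the sequence in rounds of $g$ terms. A
string becomes \emph{heavy} once it has occurred in $g$ terms. At the end of
each round, split the strings that became heavy during this round into groups
of size $2^j$ and at most one smaller group, and output these groups. At most
$2^{i+j}/g$ strings ever become heavy, so there are at most $2^i/g$ full
groups. There are at most $2^i/g$ completed rounds, and hence at most that
many smaller groups. After $y$ becomes heavy, at least $2^h-g\ge g-1$ further
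terms appear. So the current round is completed, and $y$ is put in a group.
This group is specified by the program, by $j$ and $h$, and by its index
among at most $2^{i-h+2}$ groups.
\end{proof}

From now on $x$ and $A$ are as in Theorem~\ref{heredity}. Put
\[
y=[A],\qquad \ell=\lceil\log|A|\rceil,\qquad e=\eps+\lceil\log n\rceil\le2n,
\]
and fix a total program $p$ with $l(p)\le\eps$ and $p(x)=y$. By sufficiency,
$C(y)$ and $\ell$ are $O(n)$.

The second lemma turns a model for $y$ into a strong one with some loss $d$,
and shows that a large loss yields a much simpler model.

\begin{lemma}\label{transfer}
Let $(a,b)\in P_y$ and $a+b\le3C(y)+n$. Then there is $d\in\N$ such that:

1) $y$ has a $(d+O(e))$-strong model $H$ with $C(H)\le a+O(e)$ and
$|H|\le2^{b+d+\eps}$;

2) $y$ has a model of complexity at most $a-d+O(e)$ and size at most
$2^{b+d+\eps}$.
\end{lemma}

\begin{proof}
The bound on $a+b$ only ensures that all lengths and exponents below are
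$O(n)$.

Take $G\ni y$ with $C(G)\le a$ and $|G|\le2^b$. Form the union of all sets of
size at most $2^\ell$ whose codes lie in $G$. It contains $x$, so
$(a+O(\log n),b+\ell)\in P_x$. As $x$ is normal, there are a set $M\ni x$ and
a total program $r$ with
\[
C(M)\le a+O(e),\qquad|M|\le2^{b+\ell+\eps},\qquad l(r)\le\eps,\qquad r(x)=[M].
\]
The set
\[
K=\{z\in A\cap M : p(z)=[A],\ r(z)=[M]\}
\]
contains $x$. Put $s=\lfloor\log|K|\rfloor$ and $d=\ell-s\ge0$. The elements
of $K$ witness that
\[
y\in p_s(M)\qquad\text{and}\qquad[M]\in r_s(A).
\]

1) Let $H=p_s(M)$. Then $C(H)\le a+O(e)$. By~\eqref{frequent} we have
$|H|\le2^{b+d+\eps}$ and $|r_s(A)|\le2^d$. Consider the program that stores
$p,r,s$ and the $d$-bit index of $[M]$ in $r_s(A)$. On input $[X]$ it finds
the element $[M']$ of $r_s(X)$ with that index and outputs $[p_s(M')]$; if
there is no such element, it outputs $\Lambda$. This program is total, has
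length at most $d+O(e)$, and maps $y$ to $[H]$.

2) Enumerate the sets $M'$ with $C(M')\le C(M)$, and for each of them print
$p_s(M')$ if its size is at most $2^{b+d+\eps}$. This takes a program of
length $O(e)$, and the printed sequence has fewer than $2^{C(M)+1}$ terms.
Let $N$ be the number of sets $M'$ for which a set containing $y$ is printed.
The set $M$ is one of them.

Given $A$ and $O(e)$ further bits, we know $p$ and $r$ and can enumerate
these $N$ sets. The index of $M$ in this enumeration gives us $M$, and hence
$K$. The index of $x$ in $K$ then gives us $x$. Together with the sufficiency
of $A$, this yields
\[
C(A)+\ell-1-\eps\le C(x)\le C(A)+\log N+s+O(e).
\]
So $\log N\ge d-O(e)$. Apply Lemma~\ref{many} with $i=C(M)+1$,
$j=b+d+\eps$ and $h=\lfloor\log N\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{heredity}]
Let $(a_0,b_0)\in P_y$, and note that $e=O(\sqrt{ne})$. If $a_0\ge C(y)$,
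then $\{y\}$ is the required strong model. If $b_0\ge n$, we take
$\{p(z):z\in\{0,1\}^n\}$, which has complexity $O(e)$ and is therefore
$O(e)$-strong. So assume that $a_0<C(y)$ and $b_0<n$.

Put $\eta=\sqrt{e/n}<2$. Among the points $(a,b)\in P_y$ with $a\le a_0$,
choose one that minimizes
\[
(1+\eta)a+b .
\]
Comparing it with $(a_0,b_0)$, we get
\begin{equation}\label{sum}
a+b\le a_0+b_0+\eta a_0=a_0+b_0+O(\sqrt{ne}).
\end{equation}
In particular $a+b\le3C(y)+n$. Let $d$ and $H$ be given by
Lemma~\ref{transfer}.

By item~2 of that lemma, $(a-d+ce,\ b+d+ce)\in P_y$ for an absolute integer
constant $c$. If $d>ce$, the first coordinate of this point is less than
$a_0$, so the choice of $(a,b)$ gives
\[
(1+\eta)(ce-d)+d+ce\ge0,\qquad\text{that is,}\qquad d\le ce+2ce/\eta .
\]
Thus $d=O(\sqrt{ne})$ in every case.

Cut $H$, in lexicographic order, into at most $2^{a_0-a}$ pieces of size at
most $\lceil|H|/2^{a_0-a}\rceil$, and let $H'$ be the piece containing $y$.
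By item~1 and~\eqref{sum},
\begin{align*}
C(H')&\le C(H)+(a_0-a)+O(\log n)\le a_0+O(e),\\
\log|H'|&\le\max\{0,\ b+d+\eps-(a_0-a)\}\le b_0+O(\sqrt{ne}).
\end{align*}
Finally, $H'$ is $(d+O(e))$-strong for $y$. Indeed, on any input we can run
the total program from item~1, cut the resulting set in the same way, and
output the piece that contains the input (or the empty set, if there is
none).
\end{proof}

\begin{remark}
The square root arises only from balancing $\eta n$ against $e/\eta$. We do
not know whether Theorem~\ref{heredity} holds with accuracy
$O(\eps+\log n)$.
\end{remark}

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{realization} for general $P$]
We need a string of length $n$ and complexity $k+O(\log n)$ that realizes $P$
with error $O(\gamma)$. Put $g_i=t_i+i-k$ for $i\le k$, and $g_i=0$ for
$i>k$. Then
\[
P=\{(a,b):a+b\ge k+g_a\}.
\]
In this way the $(n,k)$-admissible sets correspond to the non-increasing
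sequences of natural numbers with $g_0\le n-k$ and $g_k=0$.

\emph{Step 1: rounding the boundary.}
If $C(P)\le\sqrt n$, put $h=0$ and $g'=g$. Otherwise put
$h=\lceil\sqrt n\rceil$ and
$g'_i=h\lfloor g_{h\lceil i/h\rceil}/h\rfloor$. In the second case $g'$ is
determined by $n$ and a non-increasing sequence of $O(\sqrt n)$ natural
numbers not exceeding $\sqrt n$. Writing their differences in unary takes
$O(\sqrt n)$ bits. So in both cases the admissible set $P'$ given by $g'$ has
complexity $r=C(P')=O(\gamma)$. Moreover, $h=O(\gamma)$ and
$g_{i+h}-h\le g'_i\le g_i$.

If $r>k$, then $k=O(\gamma)$. In this case let $x$ be an incompressible
$k$-bit string padded with zeros to length $n$. It realizes $P$ with error
$O(\gamma)$, because $(k,0)\in P$ and the cylinder $\{x\}$ has complexity
$O(\gamma)$. From now on assume that $r\le k$.

\emph{Step 2: shifting the boundary.}
Let $P''$ be given by $g''_i=g'_{i+r}$. Then $C(P'')\le r+O(\log n)$ and
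$g_{i+r+h}-h\le g''_i\le g_i$. Hence $P\subseteq P''$, and $(a,b)\in P''$
implies $(a+r+h,b)\in P$. Lemma~\ref{greedy} gives a string $x'$ that
realizes $P''$, and therefore also $P$, with error $O(\gamma)$.
By~\eqref{cx}, $C(x')\ge k-O(\log n)$. The boundary of $P''$ passes through
$(k-r,r)$, so the prefix of $x'$ of length $n-r$ has complexity at most
\[
(k-r)+C(P'')+O(\log n)\le k+O(\log n).
\]

\emph{Step 3: adjusting the complexity.}
Replace the last $r$ bits of $x'$ by zeros, one at a time. Each replacement
changes the complexity by $O(\log n)$. The complexity is at least
$k-O(\log n)$ at the start and at most $k+O(\log n)$ at the end. So some
string $x$ in this sequence has complexity $k+O(\log n)$.

Consider the map that adds $x\oplus x'$ bitwise to every $n$-bit string and
fixes all other strings. It is an involution, it is specified by
$r+O(\log n)$ bits, it exchanges $x$ and $x'$, and it maps cylinders to
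cylinders. Hence $x$ also realizes $P$ with error $O(\gamma)$.
\end{proof}

\end{document}
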